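# Recurrence to Small Sets in Conservative Control Systems: A Logarithmic-Mean Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kac's lemma gives the average time between returns to a small set in a volume-preserving system. We ask how much information a controller needs to turn this average into a deadline. We consider smooth control systems on a compact connected manifold of dimension at least two that preserve a smooth volume and satisfy the Lie algebra rank condition. Let $h$ be the $\tau$-recurrence entropy, in nats, of a ball of radius $r$, and let $\lambda$ be, to leading order, the largest flux of normalized volume through the ball. We prove that
$$\frac{h-\lambda}{\ln h-\ln\lambda}\le\frac{1+o(1)}{\tau}\qquad\text{as } r\to0,\ \tau\to\infty .$$
Equality holds if the system mixes uniformly over all control signals, in a sense that we define, and $\tau/\ln(1/r)\to\infty$. For such systems, the deadline $1/\lambda$ costs asymptotically one nat per deadline. We verify the mixing condition for a Dubins car with curvature bound below one on a hyperbolic surface, and for small conservative nonlinear perturbations of certain toral suspensions in every dimension $n\ge3$. An algorithm with a finite codebook attains the bound.

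## 1 Introduction

Entropy notions in control count the open-loop signals that a task requires, and so measure the data rate that a feedback loop must carry [3, 4]. For invariance, the known exact formulas are expressed through unstable eigenvalues or Lyapunov exponents [3, 6].

Sibai and Mallada [1] introduced the corresponding notion for $\tau$-recurrence, where trajectories must visit a set $Q$ in every time window of length $\tau$. They bounded it from below by the minimal divergence of the vector field, and from above by $nL$, the dimension times a Lipschitz constant. For a volume-preserving system the lower bound is zero, and the upper bound does not decrease with $\tau$.

Such systems are the classical setting for recurrence. By Poincaré's theorem, almost every trajectory returns to $Q$ without feedback. For an ergodic flow, Kac's lemma [5] says that the mean time between returns is $1/\lambda$, where $\lambda$ is the flux into $Q$. Individual returns, however, can be much later. *How much information does it take to enforce a deadline equal to Kac's time, or a fraction or multiple of it?*

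In this work, we answer this question for small balls. Our main result is that the reciprocal of the deadline is asymptotically the logarithmic mean of the entropy and the flux:
$$\frac1\tau\sim\frac{h-\lambda}{\ln h-\ln\lambda}.\tag{1}$$
The upper bound on $h$ contained in (1) holds, as $r\to0$ and $\tau\to\infty$, for every conservative system on a compact connected manifold of dimension $n\ge2$ that satisfies the rank condition. The lower bound holds for those that are also uniformly mixing, when $\tau/\ln(1/r)\to\infty$. We construct such systems in every dimension $n\geq3$, so the upper bound is sharp there. No Lyapunov exponent or Lipschitz constant appears in (1).

*Related Work:* The closest works are [1] and its journal version [2], which also studies controllers with finite alphabets. We know of no earlier asymptotic formula for the recurrence entropy of small sets. Our lower bound starts from Kawan's idea of estimating a control entropy by an escape rate [7], developed for hyperbolic and partially hyperbolic sets in [6, 8, 9]. Those results concern invariance of a fixed set. Steering a chaotic system to a small target goes back to [10], without a constraint on information.

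Poisson laws for visits to small sets are classical [11, 12], and they suggest (1). They do not imply it, since they concern one dynamical system over a bounded number of mean return times. Entropy involves exponentially unlikely events on unbounded horizons, optimized over all control signals. Our upper bound uses Shannon's random covering argument [13]. Other borrowed tools are credited where they appear.

*Organization of the Paper:* Section 2 fixes the setting, and Section 3 defines the flux and the mixing condition. Section 4 contains the probabilistic lemma that produces the logarithmic mean. We prove the entropy bounds in Section 5 and translate them into data rates in Section 6. Section 7 verifies the mixing condition for two families of systems, and Section 8 concludes.

## 2 Preliminaries

*Notation:* We measure information in nats. Dividing by $\ln2$ gives the values in bits used in [1]. We write $\omega_k$ for the volume of the unit ball in $\mathbb R^k$, $\mu(\psi)$ for $\int\psi\,d\mu$, and $a_+$ for $\max\{a,0\}$. The norm $\|\psi\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. The flow of a vector field $F$ is $e^{tF}$. The logarithmic mean of $a,b>0$ is
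$$\mathcal L(a,b):=\int_0^1a^tb^{1-t}\,dt=\frac{a-b}{\ln a-\ln b},\qquad \mathcal L(a,a)=a .$$
It is continuous, strictly increasing in each argument, and homogeneous of degree one. We set $\mathcal L(0,b)=0$ and $\mathcal L(\infty,b)=\infty$, which are its limits.

### 2.1 System description

Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $n\ge2$. We consider
$$\dot x(t)=f(x(t),u(t)),\qquad u\in\mathcal U,\tag{2}$$
where $\mathcal U$ consists of all piecewise continuous signals with values in a compact set $U$. Each $f_u:=f(\cdot,u)$ is smooth, and $f$ and its $x$-derivatives are jointly continuous. We denote trajectories by $\xi(x,u,t)$ and fix $L>0$ such that
$$d(\xi(x,u,t),\xi(y,u,t))\le e^{Lt}d(x,y).\tag{3}$$
Embedding $M$ in a Euclidean space and extending $f$ puts (2) in the setting of [1], without changing the entropies below.

**Assumption 1** (Conservativity and rank condition). All the flows $e^{tf_u}$ preserve a probability measure $\mu$ with a smooth positive density $\rho_\mu$. The Lie algebra generated by $\{f_u:u\in U\}$ spans $T_xM$ at every $x$.

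### 2.2 Recurrence entropy

We recall the definitions of [1]. A trajectory is *$(T,\varepsilon,\tau,Q)$-recurrent* if it meets the closed $\varepsilon$-neighborhood of $Q$ in every closed subinterval of $[0,T]$ of length $\tau$. It is *$(\tau,Q)$-recurrent* if this holds with $\varepsilon=0$ for all $T$. The set $Q$ is *controlled $\tau$-recurrent* if a $(\tau,Q)$-recurrent trajectory starts at each of its points.

Let $r_{\rm rec}(T,\varepsilon,\tau,Q)$ be the least size of a set of signals that provides every $x\in Q$ with a $(T,\varepsilon,\tau,Q)$-recurrent trajectory. Then
$$h_{\rm rec}(\tau,Q):=\lim_{\varepsilon\searrow0}\limsup_{T\to\infty}\frac1T\ln r_{\rm rec}(T,\varepsilon,\tau,Q).$$
The limit in $\varepsilon$ is a supremum. Taking $\varepsilon=0$ instead gives the strict entropy $h^*_{\rm rec}(\tau,Q)$.

We will bound both from above by the rate of a feedback scheme.

**Definition 1** (Codebook). A *$(\tau,Q)$-codebook* is a finite set $S$ of signals of finite positive duration, together with a map $\mathit{select}:M\to S$, that has the following property. From any initial state, repeatedly applying the signal selected at the current state produces a $(\tau,Q)$-recurrent trajectory. Its *rate* is $\ln|S|/t_S$, where $t_S$ is the shortest duration in $S$. We write $R_{\rm rec}(\tau,Q)$ for the infimum of these rates.

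A codebook generates at most $|S|^{1+T/t_S}$ signals on $[0,T]$. Hence
$$h_{\rm rec}(\tau,Q)\le h^*_{\rm rec}(\tau,Q)\le R_{\rm rec}(\tau,Q).\tag{4}$$

## 3 Kac Frequency and Uniform Mixing

Fix any $x_0\in M$, and let $Q_r$ be the closed ball of radius $r$ around it. Let $u_*$ maximize $|f(x_0,u)|$ over $U$, and put $f_*=f_{u_*}$. The rank condition implies $f_*(x_0)\ne0$.

**Definition 2** (Kac frequency). The *Kac frequency* of $Q_r$ is
$$\lambda_r:=\rho_\mu(x_0)\,|f_*(x_0)|\,\omega_{n-1}r^{n-1}.$$

To leading order, this is the flux of $\mu$ under $f_*$ through a central cross-section of the ball. If that flow is ergodic, the mean return time to the cross-section is $(1+o(1))/\lambda_r$.

We want the mixing condition to allow periodically forced systems, which never forget the phase of the forcing. A *phase* is a smooth map $\theta:M\to\mathbb R/\mathbb Z$ that is either constant or satisfies $d\theta(f_u)\equiv1$ for all $u$. For continuous $\psi$, let $\bar\psi$ be the continuous version of $\mathbb E_\mu[\psi\mid\theta]$. If $\theta$ is constant, then $\bar\psi=\mu(\psi)$. Otherwise $\theta_*\mu$ is rotation invariant, hence uniform. In both cases,
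$$\int_t^{t+1}\Psi(\xi(x,u,s))\,ds=\mu(\Psi)\tag{5}$$
for every continuous $\Psi$ that depends only on $\theta$.

**Assumption 2** (Uniform mixing). There are a phase and constants $C,\gamma>0$ with the following property. For every $u\in\mathcal U$ there is a probability space with a filtration $(\mathcal F_k)_{k\ge0}$, a random point $X$ of law $\mu$, and $\mathcal F_k$-measurable random points $X_k$, such that almost surely:

- (a) $d(\xi(X,u,t),\xi(X_k,u,t))\le Ce^{-\gamma(k-t)}$ for $0\le t\le k$;
- (b) $\big|\mathbb E[(\psi-\bar\psi)(\xi(X,u,t))\mid\mathcal F_k]\big|\le Ce^{-\gamma(t-k)}\|\psi\|_{\rm Lip}$ for $t\ge k$ and Lipschitz $\psi$.

Thus $\mathcal F_k$ records the trajectory accurately until shortly before time $k$, but says little about its later position. The assumption does not involve the target or the deadline.

## 4 Gap Lemma

In this section, we estimate the probability that a sequence of trials has no long run of failures. The renewal equation in the proof is the classical one for gaps in a Poisson process [14, Ch. XI].

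**Lemma 1** (Gap Lemma). *Let $Y_1,\dots,Y_N$ be $\{0,1\}$-valued random variables, let $b>0$, and let $k\ge1$ be an integer. Put $p_j=\mathbb P(Y_j=1\mid Y_1,\dots,Y_{j-1})$. Let $E$ be the event that no $k$ consecutive variables vanish.*

1. *If all $p_j\ge1-e^{-b}$ and $k\mathcal L(s,b)=1$, then $\mathbb P(E)\ge e^{-sN}$.*
2. *If all $p_j\le1-e^{-b}$ and $(k+1)\mathcal L(s,b)=1$, then $\mathbb P(E)\le e^{-s(N-k-1)}$.*

*Proof.* Consider a Poisson process of rate $b$, and fix $D>0$. Let $P(T)$ be the probability that every closed subinterval of $[0,T]$ of length $D$ contains a point. Then $P(T)=1$ for $T<D$. Conditioning on the first point gives
$$P(T)=\int_0^Dbe^{-bt}P(T-t)\,dt\qquad(T\ge D).$$
The equation $D\mathcal L(s,b)=1$ says exactly that $be^{(s-b)t}$ is a probability density on $[0,D]$. For this $s$ and $T\ge D$, the function $Z(T)=e^{sT}P(T)$ is the average of $Z(T-t)$ against that density. Iterating until the argument falls below $D$ expresses $Z(T)$ as an average of values of $Z$ on $[0,D)$. These lie in $[1,e^{sD}]$, so
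$$e^{-sT}\le P(T)\le e^{-s(T-D)}.\tag{6}$$

The event $E$ is increasing. By coupling one variable at a time, it suffices to treat independent variables with mean $1-e^{-b}$. Realize $Y_j$ as the indicator that $[j-1,j]$ contains a Poisson point. If every window of length $k$ in $[0,N]$ contains a point, then $E$ holds. If $E$ holds, every window of length $k+1$ contains a point. Apply (6) with $D=k$ and $D=k+1$. ∎

## 5 Recurrence Entropy Bounds

### 5.1 Upper bound

We first show that one random open-loop signal nearly equidistributes every initial state. The argument is the one used for randomly switched flows in [15].

**Lemma 2** (Randomization). *Under Assumption 1, for every $\eta\in(0,1)$ there is a random piecewise constant signal $V$, of random duration bounded by a constant $t_0$, such that from every $x\in M$ the law of its endpoint is at least $(1-\eta)\mu$.*

*Proof.* We use two classical consequences of Assumption 1; see [16] and [17, Ch. 8]. First, any point can be steered to any other by a piecewise constant signal. Second, by Krener's construction, for each $x$ there are $u_1,\dots,u_n$ such that
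$$(t_1,\dots,t_n)\mapsto e^{t_nf_{u_n}}\cdots e^{t_1f_{u_1}}x$$
has rank $n$ at some positive times.

Given $(x,y)$, append to this signal a fixed one that steers its endpoint to $y$. Draw $(t_1,\dots,t_n)$ uniformly from a small cube around the chosen times. By the inverse function theorem with parameters, there are neighborhoods $W\ni x$ and $W'\ni y$ and a constant $c>0$ such that the endpoint law from any point of $W$ is at least $c\mu|_{W'}$.

Cover $M\times M$ by finitely many sets $W\times W'$, and choose uniformly among the corresponding random signals. The resulting Markov kernel satisfies $P(x,\cdot)\ge\beta\mu$ for all $x$ and some $\beta\in(0,1)$. Also $\mu P=\mu$, since every signal preserves $\mu$. Thus $P=\beta\mu+(1-\beta)P'$, where $P'$ is a Markov kernel preserving $\mu$. It follows that $P^k(x,\cdot)\ge(1-(1-\beta)^k)\mu$. Concatenate $k$ independent copies, with $k$ large. ∎

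Next we need a signal that carries new volume through the target at nearly the full flux. The constant input $u_*$ fails if $x_0$ is periodic for it, so we interrupt it briefly from time to time.

**Lemma 3** (Sweeping). *Under Assumption 1, for every $\eta\in(0,1)$ and $\ell_0>0$ there is a piecewise constant signal $w$ of duration $\ell\ge\ell_0$ such that, for all sufficiently small $r$,*
$$\mu\{x:\ \xi(x,w,t)\in Q_{r-r^2}\text{ for some }t\in[0,\ell]\}\ge(1-\eta)\lambda_r\ell .$$

*Proof.* Choose $t_*>0$ so that $c(t)=e^{-tf_*}x_0$, $t\in[0,t_*]$, is an embedded arc. By compactness, finitely many fields $f_{u_1},\dots,f_{u_m}$ satisfy the rank condition along it.

There are only finitely many $t$ at which all these fields are tangent to $c$. Indeed, at an accumulation point their normal components, restricted to $c$, would vanish to infinite order. Lie brackets preserve this property, which contradicts the rank condition since $n\ge2$.

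Fix $\eta'\in(0,1)$ and a compact set $I\subset[0,t_*]$ that avoids these times and has measure $|I|>(1-\eta')t_*$. Put
$$F_\sigma=e^{\sigma_mf_{u_m}}\cdots e^{\sigma_1f_{u_1}}.$$
For a sufficiently small $\delta\le\eta't_*/m$, the map $(\sigma,t)\mapsto F_\sigma^{-1}c(t)$ has rank at least two on $[0,\delta]^m\times I$. The preimage of a smooth embedded arc under this map is locally contained in a hypersurface, so it has measure zero.

We build $w$ from $J\ge\ell_0/t_*$ rounds. Round $j$ applies $F_{\sigma^j}$, for some $\sigma^j\in[0,\delta]^m$, and then the input $u_*$ for time $t_*$. Let $\Phi_{j-1}$ be the flow map of the first $j-1$ rounds, and put $\Xi_j=F_{\sigma^j}\Phi_{j-1}$. By Fubini's theorem, we can choose $\sigma^j$ so that
$$F_{\sigma^j}^{-1}c(t)\notin\bigcup_{i<j}\Phi_{j-1}\Xi_i^{-1}c([0,t_*])$$
for almost every $t\in I$. Let $I_j$ be a compact set of such times with $|I_j|\ge(1-\eta')t_*$. The compact sets $\Xi_j^{-1}c(I_j)$ are then pairwise disjoint.

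Let $D_r\subset Q_{r-r^2}$ be the image under $\exp_{x_0}$ of the disc of radius $r-r^2$ orthogonal to $f_*(x_0)$. For small $r$, the map $(t,y)\mapsto e^{-tf_*}y$ is injective on $[0,t_*]\times D_r$, and the tubes
$$\Xi_j^{-1}\{e^{-tf_*}y:\ t\in I_j,\ y\in D_r\},\qquad j=1,\dots,J,$$
are disjoint. Every point of the $j$th tube reaches $D_r$ in round $j$. By invariance of $\mu$, the measure of that tube is $|I_j|$ times the flux through $D_r$, which is $(1+o(1))\lambda_r$. Since $\ell\le(1+\eta')Jt_*$, the total measure is at least $\frac{1-\eta'}{1+\eta'}(1+o(1))\lambda_r\ell$. Take $\eta'$ small. ∎

**Theorem 1** (Upper bound). *Under Assumption 1, for every $\zeta>0$ there are $r_0,\tau_0>0$ such that, for all $r\le r_0$ and $\tau\ge\tau_0$, the ball $Q_r$ is controlled $\tau$-recurrent and*
$$\tau\,\mathcal L\big(R_{\rm rec}(\tau,Q_r),\lambda_r\big)\le1+\zeta .$$
*By (4), the same bound holds for $h_{\rm rec}$ and $h^*_{\rm rec}$.*

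*Proof.* Fix $\eta\in(0,1)$. Take $V$ and $t_0$ from Lemma 2, and take $w$ from Lemma 3 with $\ell\ge t_0/\eta$. Let $r$ be small enough for Lemma 3. A *block* is an independent copy of $V$ followed by $w$. Its duration lies in $[\ell,\ell']$, where $\ell'=(1+\eta)\ell$. From any state, a block causes a visit to $Q_{r-r^2}$ with probability at least
$$b:=(1-\eta)^2\lambda_r\ell\ \ge\ 1-e^{-b}.$$
For $\tau\ge2\ell'$, let $k=\lfloor\tau/\ell'\rfloor-1$ and define $s$ by $k\mathcal L(s,b)=1$.

A *word* consists of $N+2$ independent blocks. Call it *good for $x$* if the trajectory from $x$ visits $Q_{r-r^2}$ in the first block, in the last block, and in at least one of any $k$ consecutive blocks. Applying Lemma 1(1) to the middle $N$ blocks, conditionally on the first, gives
$$\mathbb P(\text{the word is good for }x)\ge b^2e^{-sN}\qquad\text{for every }x\in M.$$

Let $\mathcal N$ be a smallest $r^2e^{-L(N+2)\ell'}$-net of $M$. Then $\ln|\mathcal N|=O(N)$ as $N\to\infty$. Draw
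$$\big\lceil b^{-2}e^{sN}(1+\ln|\mathcal N|)\big\rceil$$
independent words. By the union bound, the probability that some point of $\mathcal N$ has no good word is at most $e^{-1}$. Fix an outcome $S$ in which every net point has one. Let $\mathit{select}(x)$ be a good word for a net point nearest to $x$.

By (3), the trajectory from $x$ is in $Q_r$ whenever that of the net point is in $Q_{r-r^2}$, throughout the word. Each word begins and ends with a successful block. So when the selection is repeated, any $k$ consecutive blocks contain a visit to $Q_r$. Every time window of length $\tau\ge(k+1)\ell'$ contains $k$ whole blocks. Thus $S$ is a $(\tau,Q_r)$-codebook.

Its rate is at most $\ln|S|/((N+2)\ell)$. Letting $N\to\infty$ gives $R_{\rm rec}\le s/\ell$. By monotonicity and homogeneity of $\mathcal L$,
$$\tau\mathcal L(R_{\rm rec},\lambda_r)\le\frac\tau\ell\,\mathcal L(s,\lambda_r\ell)\le\frac{\tau}{(1-\eta)^2k\ell}\le\frac{1+\eta}{(1-\eta)^2}\cdot\frac{k+2}{k}.$$
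Choose $\eta$ small and then $\tau_0$ large. Since $\ell$ does not depend on $r$, neither does $\tau_0$. ∎

### 5.2 Lower bound

We now show that, under uniform mixing, no signal produces visits that are appreciably more frequent or more regular than those of a Poisson process of rate $\lambda_r$. We detect visits with a cutoff function.

**Lemma 4** (Flux). *Suppose Assumption 1 holds, and fix a phase and $\eta>0$. For small $r$ there is a smooth $\chi_r:M\to[0,1]$, equal to one on $Q_{r+3r^2}$, such that the functions $\psi_u=(d\chi_r(f_u))_+$ and $\Psi=\max_{u\in U}\bar\psi_u$ satisfy*
$$\|\chi_r\|_{\rm Lip}+\sup_u\|\psi_u\|_{\rm Lip}=O(r^{-2}),\qquad\sup\bar\chi_r=O(r^{n-1}),\qquad\mu(\Psi)\le(1+\eta)\lambda_r .$$

*Proof.* Take coordinates $z=(z_1,z')$ centered at $x_0$ and orthonormal there. If $\theta$ is not constant, choose them so that $\theta=\theta(x_0)+cz_1$, with $c>0$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, radial and nonincreasing in $|z|$. We take it equal to one near the closed unit ball and supported in $\{|z|^{n-1}\le1+\eta/2\}$. Put $\chi_r(z)=\chi(z/r)$. It equals one on $Q_{r+3r^2}$ for small $r$, and the first two estimates follow by scaling.

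Integrating along lines parallel to a vector $v\neq0$ gives
$$\int_{\mathbb R^n}(\partial_v\chi)_+\,dz=|v|\int_{v^\perp}\chi\le(1+\eta/2)\,\omega_{n-1}|v|.\tag{7}$$
Write $v(u)=f(x_0,u)$. If $\theta$ is constant, rescaling gives
$$\mu(\Psi)=\rho_\mu(x_0)r^{n-1}\Big(\max_u\int(\partial_{v(u)}\chi)_+\,dz+o(1)\Big),$$
and (7) applies. Otherwise, it gives
$$\mu(\Psi)=\rho_\mu(x_0)r^{n-1}\Big(\int\Big[\max_u\int(\partial_{v(u)}\chi)_+\,dz'\Big]dz_1+o(1)\Big).$$
Here $v(u)=(1/c,v'(u))$. The inner integral is a convex function of $v'$ that is invariant under orthogonal maps, so it is nondecreasing in $|v'|$. Therefore $u_*$ attains the maximum for every $z_1$, and (7) applies again. ∎

**Theorem 2** (Lower bound). *Under Assumptions 1 and 2, for every $\zeta>0$ there are $r_0,K>0$ such that, for all $r\le r_0$ and $\tau\ge K\ln(1/r)$,*
$$\tau\,\mathcal L\big(h_{\rm rec}(\tau,Q_r),\lambda_r\big)\ge1-\zeta .$$

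*Proof.* Fix $\eta>0$. Let $g$ be the least positive integer with $Ce^{-\gamma g}\le r^{n+2}$, and set $\ell=2g$. As $r\to0$, we have $\ell\to\infty$ and $\ell=O(\ln(1/r))$. Put $I_j=[j\ell,(j+1)\ell]$ for $j\ge1$.

Fix $u\in\mathcal U$, take the objects in Assumption 2, and write $x(t)=\xi(X,u,t)$. All smallness conditions on $r$ below are independent of $u$ and $\tau$.

*Step 1: the conditional probability of a visit.* Let $Z_j$ be the indicator that the trajectory of $X_{(j+1)\ell+g}$ meets $Q_{r+2r^2}$ during $I_j$. By Assumption 2(a),
$$x(I_j)\cap Q_{r+r^2}\ne\emptyset\ \Longrightarrow\ Z_j=1\ \Longrightarrow\ x(I_j)\cap Q_{r+3r^2}\ne\emptyset .\tag{8}$$
In the last case $\chi_r(x(t))$ reaches one during $I_j$. Therefore
$$Z_j\le\chi_r(x(j\ell))+\int_{I_j}\psi_{u(t)}(x(t))\,dt .$$
Condition on $\mathcal F_{j\ell-g}$ and use Assumption 2(b), Lemma 4 and (5). For small $r$, this gives
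$$\mathbb E[Z_j\mid\mathcal F_{j\ell-g}]\le O(r^{n-1})+(1+\eta)\lambda_r\ell+O(\ell r^n)\le p:=(1+\eta)^2\lambda_r\ell .$$
Since $(j-1)\ell+g=j\ell-g$, the variables $Z_1,\dots,Z_{j-2}$ are $\mathcal F_{j\ell-g}$-measurable. Hence
$$\mathbb P(Z_j=1\mid Z_1,\dots,Z_{j-2})\le p.\tag{9}$$

*Step 2: adjacent blocks.* Estimate (9) does not allow conditioning on $Z_{j-1}$. We handle this by thinning, in the spirit of [18]. Put $Y_0=0$ and $Y_j=Z_j(1-Y_{j-1})$. Let $q=(1+\eta)p$ and $b=-\ln(1-q)$. For small $r$, we have $p\le q(1-q)$ and $b\le(1+\eta)^4\lambda_r\ell$. We claim that
$$\mathbb P(Y_j=1\mid Y_1,\dots,Y_{j-1})\le q=1-e^{-b}.\tag{10}$$
For $j=1$ this follows from (9). For $j\geq2$, the probability is zero if $Y_{j-1}=1$. Otherwise, let $H$ be a history of $Y_1,\dots,Y_{j-2}$ of positive probability. By (9) and induction,
$$\mathbb P(Y_j=1\mid H,\,Y_{j-1}=0)\le\frac{\mathbb P(Z_j=1\mid H)}{\mathbb P(Y_{j-1}=0\mid H)}\le\frac p{1-q}\le q .$$

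*Step 3: counting signals.* Let $T=(N+1)\ell$ and $k=\lceil\tau/\ell\rceil+1$, and define $s$ by $(k+1)\mathcal L(s,b)=1$. Suppose that $x(\cdot)$ is $(T,r^2,\tau,Q_r)$-recurrent. Among any $k$ consecutive indices in $\{1,\dots,N\}$, the last $k-1$ cover a time interval of length at least $\tau$. By (8), one of them has $Z_j=1$, and then $Y_j=1$ or $Y_{j-1}=1$. So $Y_1,\dots,Y_N$ has no $k$ consecutive zeros.

By (10) and Lemma 1(2), the initial states that $u$ makes $(T,r^2,\tau,Q_r)$-recurrent have measure at most $e^{-s(N-k-1)}$. This holds for every $u$, so
$$r_{\rm rec}(T,r^2,\tau,Q_r)\ge\mu(Q_r)\,e^{s(N-k-1)} .$$
Letting $N\to\infty$ gives $h_{\rm rec}\ge s/\ell$. Consequently,
$$\tau\mathcal L(h_{\rm rec},\lambda_r)\ge\frac\tau\ell\,\mathcal L(s,\lambda_r\ell)\ge\frac{\tau}{(1+\eta)^4(k+1)\ell}\ge\frac1{(1+\eta)^4}\cdot\frac{\tau}{\tau+3\ell}.$$
Choose $\eta$ small and then $K$ large. ∎

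### 5.3 The logarithmic-mean law

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. Let $h$ be any of $h_{\rm rec}$, $h^*_{\rm rec}$ and $R_{\rm rec}$, evaluated at $(\tau,Q_r)$. As $r\to0$ and $\tau/\ln(1/r)\to\infty$,*
$$\tau\,\mathcal L(h,\lambda_r)\to1 .$$
*In particular, in this limit:*

1. *If $\tau\lambda_r\to\kappa\in(0,\infty)$, then $\tau h\to\kappa^*$. Here $\kappa^*=1$ if $\kappa=1$, and otherwise $\kappa^*$ is the solution of $\kappa^*e^{-\kappa^*}=\kappa e^{-\kappa}$ different from $\kappa$.*
2. *If $\tau\lambda_r\to0$, then $\tau h\sim\ln\big(1/(\tau\lambda_r)\big)$.*
3. *If $\tau\lambda_r\to\infty$, then $\ln(\tau h)\sim-\tau\lambda_r$.*

*Proof.* Theorems 1 and 2 and (4) give the limit, which reads $\mathcal L(\tau h,\tau\lambda_r)\to1$. Part 1 follows by continuity and strict monotonicity, since $\mathcal L(\kappa^*,\kappa)=1$. If $\mathcal L(a,b)\to1$, then $b\to0$ is equivalent to $a\to\infty$. In that case $a\sim\ln a-\ln b$, so $a\sim-\ln b$. By symmetry of $\mathcal L$, this gives parts 2 and 3. ∎

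Some values in part 1 are as follows.

| Deadline in Kac times, $\kappa$ | 0.1 | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| Nats per deadline, $\kappa^*$ | 3.715 | 1.756 | 1 | 0.406 | 0.035 |

**Remark 1.** The order $\ln(1/r)$ in Theorem 2 cannot be lowered. The covering argument of [1, Theorem 3] gives $h_{\rm rec}\le nL$ whenever $Q_r$ is controlled $\tau$-recurrent. For $\tau=c\ln(1/r)$, this yields $\limsup_{r\to0}\tau\mathcal L(h_{\rm rec},\lambda_r)\le cnL/(n-1)$, which is less than one for small $c$.

## 6 Data Rates and the Shortest Enforceable Deadline

As in [1], a sensor measures the state exactly and sends messages to a controller that has no other information about it. The *data rate* of an algorithm is $\limsup_{T\to\infty}T^{-1}\ln m(T)$, where $m(T)$ counts the possible message histories on $[0,T]$, including their timing.

A codebook defines the following algorithm.

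> **Algorithm 1.** *Input:* a $(\tau,Q_r)$-codebook $(S,\mathit{select})$. Repeat:
> 1. The sensor measures the state $x$ and sends the index of $\mathit{select}(x)$ in $S$.
> 2. The controller applies that signal for its whole duration.

Earlier messages determine all transmission times, so the data rate is at most the rate of the codebook. The deadline is met from time zero, and the target is not enlarged.

Let $\tau_{\min}(R,r)$ be the infimum of those $\tau$ for which some algorithm of data rate at most $R$ makes every trajectory from $Q_r$ $(\tau,Q_r)$-recurrent.

**Theorem 3.** *Under Assumptions 1 and 2, as $R\searrow0$ and $r\searrow0$, with no relation required between them,*
$$\tau_{\min}(R,r)=(1+o(1))\,\frac{\ln R-\ln\lambda_r}{R-\lambda_r}.$$
*The inequality "$\le$" needs only Assumption 1 and is achieved by Algorithm 1.*

*Proof.* Put $\hat\tau=1/\mathcal L(R,\lambda_r)$ and $R'=\max\{R,\sqrt{\lambda_r}\}$. For small $r$,
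$$\mathcal L(R,\lambda_r)\le\mathcal L(R',\lambda_r)\le\frac{2R'}{\ln(1/\lambda_r)}.$$
Hence $\hat\tau/\ln(1/r)\to\infty$. Fix $\zeta\in(0,1/2)$. At $\tau=(1+2\zeta)\hat\tau$, Theorem 1 eventually gives $R_{\rm rec}<R$, so Algorithm 1 meets this deadline.

At $\tau=(1-2\zeta)\hat\tau$, Theorem 2 eventually gives $h_{\rm rec}>R$. An algorithm meeting this deadline, or a shorter one, has $m(T)\ge r_{\rm rec}(T,0,\tau,Q_r)$, as in [1, Theorem 5]. Its rate therefore exceeds $R$. ∎

## 7 Uniformly Mixing Control Systems

In this section, we verify Assumption 2 for a classical system with one input and for a family of nonlinear systems.

### 7.1 The Dubins car on a hyperbolic surface

Let $M=\Gamma\backslash\mathrm{PSL}_2(\mathbb R)$ be the unit tangent bundle of a closed oriented surface of curvature $-1$ and genus $\mathfrak g$. A car with unit speed and geodesic curvature $u\in[-a,a]$ obeys
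$$\dot x=x(H+uJ),\qquad H=\tfrac12\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad J=\tfrac12\begin{pmatrix}0&1\\-1&0\end{pmatrix}.\tag{11}$$
We use the left-invariant metric in which $H$, $J$ and $[H,J]$ are orthonormal. The volume of $M$ is $8\pi^2(\mathfrak g-1)$, so
$$\lambda_r=\frac{\sqrt{1+a^2}}{8\pi(\mathfrak g-1)}\,r^2 .$$

**Theorem 4.** *For $0<a<1$, system (11) satisfies Assumptions 1 and 2, with a constant phase.*

*Proof.* Haar measure is invariant and $H,J$ generate $\mathfrak{sl}_2$, which gives Assumption 1.

Fix $u$, and write $\xi(x,u,t)=xg_t$ with $g_t\in\mathrm{SL}_2(\mathbb R)$. The vector $z(t)=g_t^{-1}e_2$ solves $\dot z=-(H+uJ)z$. Its slope $w=z_1/z_2$ satisfies $w(0)=0$ and
$$\dot w=-w-\frac u2(1+w^2).$$
The right side points inward at $w=\pm a$, so $|w|\le a$ for all time. Hence
$$\frac d{dt}\ln|z|^2=\frac{1-w^2}{1+w^2}\ge\gamma_0:=\frac{1-a^2}{1+a^2}.\tag{12}$$

Define the nilpotent matrix $N(z)$ by $N(z)y=\det(z,y)z$. Its norm in our metric is $\sqrt2|z|^2$, and $gN(z)g^{-1}=N(gz)$ for $g\in \mathrm{SL}_2(\mathbb R)$. Take $Y$ of law $\mu$ and an independent $\sigma$ uniform on $[0,1)$. Then $X=Ye^{\sigma N(e_2)}$ has law $\mu$, and
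$$\xi(X,u,t)=Yg_t\,e^{\sigma N(z(t))}.$$
Let $\sigma_k$ be $\sigma$ truncated to $m_k=\lfloor\log_2|z(k)|^2\rfloor$ binary digits. Let $\mathcal F_k$ be generated by $(Y,\sigma_k)$, and put $X_k=Ye^{\sigma_kN(e_2)}$. By (12), this is a filtration, and the distance in Assumption 2(a) is at most
$$\sqrt2\,2^{-m_k}|z(t)|^2\le2\sqrt2\,e^{-\gamma_0(k-t)}.$$

For (b), we use Burger's equidistribution theorem for horocycles [19, Theorem 2]. It gives $C,\alpha>0$ and an integer $m$ such that, for all $x\in M$, $T\ge1$ and smooth $\psi$,
$$\Big|\frac1T\int_0^T\psi(xe^{sN(e_2)})\,ds-\mu(\psi)\Big|\le CT^{-\alpha}\|\psi\|_{C^m}.$$
By mollification, this also holds with $\|\psi\|_{\rm Lip}$ and a smaller $\alpha$.

Write $z(t)=|z(t)|Oe_2$ with $O\in\mathrm{SO}(2)$. Given $\mathcal F_k$, the point $\xi(X,u,t)O$ is uniform on a horocycle segment of parameter length
$$2^{-m_k}|z(t)|^2\ge e^{\gamma_0(t-k)}\qquad(t\ge k).$$
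Right translation by $O$ is an isometry preserving $\mu$. Applying the estimate to $\psi(\cdot\,O^{-1})$ proves (b). ∎

**Remark 2.** For $a>1$, Assumption 1 still holds, but the input $u\equiv a$ returns every state to itself at time $2\pi/\sqrt{a^2-1}$. Every ball then has zero recurrence entropy for that deadline and all longer ones. So Assumption 2 cannot be dropped from Theorem 2.

### 7.2 Periodically kicked systems on tori

Let $A\in\mathrm{GL}_d(\mathbb Z)$ have one simple eigenvalue outside the unit circle and all others inside. For each $d\ge2$, the companion matrix of $x^d-x^{d-1}-\dots-1$ is an example [20]. Let $M$ be $\mathbb T^d\times\mathbb R$ modulo $(y,\theta+1)\sim(Ay,\theta)$, with any Riemannian metric. Consider a smooth system on $M$ of the form
$$\dot y=g(y,\theta,u),\qquad\dot\theta=1,\qquad\operatorname{div}_yg=0.\tag{13}$$
The state follows a controlled incompressible flow and is mapped by $A$ once per unit time. The measure $\mu=dy\,d\theta$ is invariant.

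**Theorem 5.** *There is $\delta_A>0$ such that (13) satisfies Assumption 2, with phase $\theta$, whenever $\delta:=\sup_{\theta\in[0,1],\,u\in U}\|g(\cdot,\theta,u)\|_{C^3}\le\delta_A$.*

The rank condition holds, for example, if $g=\sum_iu_ig_i$, where $U$ is a small cube around zero and the $g_i$ are constant on each torus and span its tangent space. It persists under small perturbations of this example. Thus, in every dimension $n=d+1\ge3$, the law (1) holds on a nonempty $C^3$-open subset of the systems (13).

Loss of memory for compositions of Anosov maps is known; see [21] for surfaces. We prove the form we need by a short version of the two-norm method of Gouëzel and Liverani [22].

*Proof.* Fix the signal and the initial phase. The evolution over each unit time interval is a volume-preserving map of $\mathbb T^d$. It has a lift $T=A+\Delta$, where $\Delta$ is periodic and $\|\Delta\|_{C^3}=O(\delta)$. All estimates below are uniform over such maps.

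Write $\mathbb R^d=\mathbb R\times E$ and $A(a,z)=(\Lambda a,Sz)$, with $|\Lambda|>1$ and a norm on $E$ for which $\|S\|<1$. Fix $\nu$ with $\max\{|\Lambda|^{-1},\|S\|\}<\nu<1$.

*Step 1: graphs.* Let $\mathcal G$ be the convex set of smooth $G:\mathbb R\to E$ whose derivatives of orders one to three are bounded by one. Put $\hat G(a)=(a,G(a))$. For small $\delta$, we have $T\circ\hat G=\hat G_1\circ\phi$, where
$$\phi'=\Lambda+O(\delta),\qquad\phi'',\phi'''=O(\delta),\qquad G_1^{(i)}\circ\phi=\Lambda^{-i}SG^{(i)}+O(\delta)\quad(1\le i\le3).$$
In particular $G_1\in\mathcal G$.

For smooth compactly supported $\rho$, let $\|\rho\|_i$ be the sum of the $L^1$ norms of its derivatives of orders $0,\dots,i$. The push-forward $\phi_*\rho=(\rho/|\phi'|)\circ\phi^{-1}$ preserves $\|\cdot\|_0$ and satisfies
$$\|(\phi_*\rho)'\|_0\le\nu\|\rho'\|_0+O(\delta)\|\rho\|_0,\qquad\|\phi_*\rho\|_2\le(1+O(\delta))\|\rho\|_2.\tag{14}$$

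*Step 2: two seminorms.* For $\psi\in C^1(\mathbb T^d)$, define
$$N_0(\psi)=\sup_{G\in\mathcal G,\ \|\rho\|_1\le1}\Big|\int(\psi\circ\hat G)\,\rho\,da\Big|,\qquad N_1(\psi)=\sup_{G\in\mathcal G,\ \|\rho\|_2\le1}\Big|\int d\psi_{\hat G(a)}(0,\rho(a))\,da\Big|,$$
where $\rho$ is scalar in $N_0$ and $E$-valued in $N_1$. Both are $O(\|\psi\|_{\rm Lip})$. We claim that
$$N_0(\psi\circ T)\le(1+O(\delta))N_0(\psi),\qquad N_1(\psi\circ T)\le\nu N_1(\psi)+O(\delta)N_0(\psi).\tag{15}$$
The first inequality follows from (14). For the second, decompose
$$DT_{\hat G(a)}(0,\rho(a))=(0,\tilde\rho(a))+\alpha(a)\,\hat G_1'(\phi(a)).$$
The $C^3$ bounds give $\|\tilde\rho-S\rho\|_2+\|\alpha\|_2=O(\delta)\|\rho\|_2$. Let $\|\rho\|_2\le1$ and change variables by $\phi$. The first term contributes at most $\nu N_1(\psi)$. After integration by parts, the second contributes $-\int(\psi\circ\hat G_1)(\phi_*\alpha)'$, which is $O(\delta)N_0(\psi)$.

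*Step 3: contraction.* Suppose $\psi$ has mean zero. Then, for a constant $C_1$ depending only on $A$ and the chosen norms,
$$\Big|\int(\psi\circ\hat G)\,\rho\,da\Big|\le C_1\big(\|\rho'\|_0N_0(\psi)+\|\rho\|_0N_1(\psi)\big).\tag{16}$$
To see this, let $y=(b,z)$ range over a bounded fundamental domain of $\mathbb Z^d$. Put $G_y(a)=G(a-b)+z$. Let $\rho_y$ be the convolution of $\rho(\cdot-b)$ with a fixed mollifier. The average over $y$ of $\int(\psi\circ\hat G_y)\rho_y$ vanishes, because $\hat G_y(a+b)=\hat G(a)+y$.

Replacing $\rho$ by $\rho_y$ changes the integral in (16) by at most
$$N_0(\psi)\|\rho-\rho_y\|_1=O(\|\rho'\|_0)N_0(\psi).$$
Then moving $G$ to $G_y$ along a segment in $\mathcal G$ changes it by at most
$$N_1(\psi)\|(G_y-G)\rho_y\|_2=O(\|\rho\|_0)N_1(\psi).$$
This proves (16).

For a composition $\mathbf T$ of $m$ of our maps, (14)–(16) give
$$N_0(\psi\circ\mathbf T)\le(C_1\nu^m+O_m(\delta))N_0(\psi)+C_1N_1(\psi),$$
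$$N_1(\psi\circ\mathbf T)\le\nu^mN_1(\psi)+O_m(\delta)N_0(\psi).$$
Choose $m$ large and then $\delta_A$ small. Composition with $\mathbf T$ then contracts $N_0+4C_1N_1$ by a factor $1/2$. Since the maps preserve volume, the mean stays zero and we can iterate. Using (15) for the leftover steps, we obtain
$$\Big|\int(\psi\circ T_j\circ\dots\circ T_1\circ\hat G)\,\rho\,da\Big|\le C\,2^{-j/m}\,\|\rho\|_1\|\psi\|_{\rm Lip}.\tag{17}$$
By approximation, (17) holds for Lipschitz $\psi$ of mean zero and for $\rho$ of bounded variation, with the variation in place of $\|\rho'\|_0$.

*Step 4: the filtration.* Take $(Y,\Theta)$ uniform on $\mathbb T^d\times[0,1)$ and an independent $\sigma$ uniform on $[0,1]$. Then $X=(Y+(\sigma,0),\Theta)$ has law $\mu$. Given $(Y,\Theta)$, the lifted state at time $k$ is $\hat G_k(a_k)$. Here $G_k\in\mathcal G$ does not depend on $\sigma$, $a_k=\phi_k(a_{k-1})$, and $a_0$ is uniform on an interval $I_0$ of length one.

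Cut $\phi_k(I_{k-1})$ into equal intervals of length in $[1,2)$, and let $I_k$ be the one containing $a_k$. Let $\mathcal F_k$ be generated by $Y,\Theta,I_1,\dots,I_k$. Let $X_k$ be the initial state corresponding to the midpoint of $I_k$. Since each $\phi_k^{-1}$ contracts by $\nu$, Assumption 2(a) holds.

Given $\mathcal F_k$, the logarithm of the density of $a_k$ on $I_k$ has Lipschitz constant $l_k\le\nu l_{k-1}+O(\delta)$, with $l_0=0$. These densities, extended by zero, therefore have uniformly bounded variation. Finally, given $\Theta$, the quantity $(\psi-\bar\psi)(\xi(X,u,t))$ is a function of the torus coordinate at time $\lfloor t\rfloor$. This function has mean zero and Lipschitz norm $O(\|\psi\|_{\rm Lip})$. Applying (17) with $j=\lfloor t\rfloor-k$ proves (b). ∎

## 8 Conclusions and Future Work

We determined the information needed to impose a deadline on returns to a small ball, for uniformly mixing conservative systems that satisfy the rank condition and for deadlines much longer than $\ln(1/r)$. The answer depends on the system only through the Kac frequency of the ball. Without mixing, the same formula remains an upper bound, so uniformly mixing systems are asymptotically the most expensive ones.

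Several cases remain open. At deadlines of order $\ln(1/r)$, Remark 1 shows that the law can fail, and we expect Lyapunov exponents to enter. For dissipative systems, open-loop signals can concentrate volume near the target, and it is not clear what should replace $\lambda_r$. Finally, our codebooks come from an existence argument and rely on exact dynamics over long horizons. It would be useful to construct them explicitly and to quantify the extra rate that disturbances require.
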